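\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Stabilizing Q-Learning on Drifting Data\\ with a Slower Online Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target network is expected to stabilize off-policy Q-learning if it is updated slowly enough and the model can represent Bellman backups. We show that this fails once the data distribution drifts. In one linear MDP with five features and uniformly good coverage, an arbitrarily slow drift makes DQN diverge, whatever its target period or Polyak rate and however small its step size. We then prove that the proximal term of DQN Pro, which pulls the online weights toward the target weights, removes the failure. With a Polyak or randomly synchronized target and a fixed proximal coefficient, single-sample Q-learning converges almost surely to the optimal values in every linear MDP, under any adaptive data stream with coverage. It needs no ridge penalty, projection, stationarity or minimum eigenvalue, and the error bound extends to universal kernels and wide networks on continuous state spaces. Stability is governed by $\kappa=c\ell^2/(c+\ell)^2$, where $1/c$ is the strength of the proximal term and $\ell$ is the lag of the target. The method converges when $\kappa$ is large and can diverge when $\kappa$ is small.
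\end{abstract}

\section{Introduction}
A reinforcement-learning (RL) agent learns from data whose distribution keeps changing. Tabular Q-learning tolerates this: it converges under any behavior that keeps visiting all state-action pairs \citep{watkins,tsitsiklis}. With function approximation, Q-learning can diverge even when the data distribution is fixed and the model is fully expressive \citep{baird}.

The standard remedy is the target network of DQN \citep{mnih}. If the target is held fixed for long enough, the online network solves a regression problem, and the algorithm imitates value iteration. This explanation has been made rigorous in several settings \citep{agarwal,chen,fellows,che}. In all of them the data distribution stays fixed while the regression is solved, and the required period depends on the conditioning of that regression.

\citet{asadi} proposed a second mechanism. Their agent, DQN Pro, adds a proximal term that keeps the online weights close to the target weights. On Atari, its gains could not be matched by changing the target period, by Polyak averaging, or by annealing the step size. Their theory concerns a Bellman operator on value vectors, while their agent takes stochastic gradient steps on parameters. This leaves a basic question open: can a proximal term in parameter space do anything that a slower target network cannot?

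Our main contribution is to answer this question. We exhibit a linear MDP on which all three alternatives diverge when the data drift slowly (Theorem~\ref{thm:diverge}). We also prove that, with the proximal term and a Polyak or randomly synchronized target, Q-learning converges under every data stream with coverage (Theorem~\ref{thm:main}). Both ingredients matter, since a deterministic synchronization clock can be exploited with or without the proximal term. To our knowledge, Theorem~\ref{thm:main} is the first guarantee of exact convergence for first-order semi-gradient Q-learning in general linear MDPs that lets the data distribution change arbitrarily at every step.

\section{Background and Notation}
We consider a Markov Decision Process (MDP) with a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a bounded reward $r$, a transition kernel $\mathcal P$ and a discount factor $\gamma\in(0,1)$. Write $x=(s,a)\in\mathcal X$ and $H:=1/(1-\gamma)$. The Bellman Optimality Operator
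\[
[\T Q](x):=r(x)+\gamma\,\E_{s'\sim\mathcal P(\cdot|x)}\max_{a'}Q(s',a')
\]
has fixed point $Q^\star$, and $v^\star:=\max_aQ^\star(\cdot,a)$.

A \emph{model} is a family of bounded functions $Q_w$, differentiable in a parameter $w$ from a separable Hilbert space, with $\|\nabla_wQ_w(x)\|\le1$. It is \emph{linear} if $Q_w(x)=\ip{\phi(x)}{w}$. Fix a distribution $\nu$ on states. We measure errors under $\nu$ and under all next-state distributions:
\[
\|g\|_*^2:=\sup_{\nu'\in\{\nu\}\cup\{\mathcal P(\cdot|x)\,:\,x\in\mathcal X\}}\E_{s\sim\nu'}\max_ag(s,a)^2,
\qquad \Err(w):=\|Q_w-Q^\star\|_* .
\]
This seminorm satisfies $\|g\|_*\le\|g\|_\infty$ and $\|\T Q-\T Q'\|_\infty\le\gamma\|Q-Q'\|_*$. Hence $\Err(w)\le\gamma\Err(\theta)+\|Q_w-\T Q_\theta\|_*$, and by convexity of the square,
\begin{equation}\label{eq:contract}
\Err(w)^2\le\gamma\,\Err(\theta)^2+H\,\|Q_w-\T Q_\theta\|_*^2 .
\end{equation}
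If $\pi$ is greedy for $Q_w$, then $v^\star(s)-Q^\star(s,\pi(s))\le2\max_a|Q_w-Q^\star|(s,a)$. Summing along a trajectory gives $\E_\nu[v^\star-v^\pi]\le2H\Err(w)$.

We need one condition on the data and one on the model. Throughout, $B,C\ge1$.

\begin{definition}
A distribution $\mu$ on $\mathcal X$ is \emph{$C$-covering} if $\|g\|_*^2\le C\,\E_\mu g^2$ for every $g$ of the form $Q_w-\T Q_\theta$.
\end{definition}

This is a concentrability condition in the spirit of \citet{munos}. It bounds the data only from below. If half of the data come from a $C$-covering distribution and the rest are arbitrary, the mixture is $2C$-covering.

\begin{definition}
A model is \emph{$(B,\delta,\varepsilon)$-regular} if there are a parameter $w^\star$ and a measurable map $b$, with $\|b(\theta)\|\le B\Err(\theta)$ for all $\theta$, such that
\begin{equation}\label{eq:regular}
\big\|Q_w+\ip{\nabla Q_w}{w^\star+b(\theta)-w}-\T Q_\theta\big\|_\infty\le\delta\,\Err(\theta)+\varepsilon
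\end{equation}
at the pairs $(w,\theta)$ visited by the algorithm.
\end{definition}

For a linear model, the left side of \eqref{eq:regular} is $\|Q_{w^\star+b(\theta)}-\T Q_\theta\|_\infty$. The main example is a \emph{linear MDP} \citep{jin}, where $r=\ip{\phi}{w_r}$ and $\mathcal P(\cdot|x)=\ip{\phi(x)}{\psi(\cdot)}$ for a vector measure $\psi$ of finite total variation $|\psi|$. The choices
\[
B=|\psi|(\mathcal S),\quad \nu=\frac{|\psi|}{B},\quad w^\star=w_r+\gamma\!\int v^\star d\psi,\quad b(\theta)=\gamma\!\int\big(\max_aQ_\theta(\cdot,a)-v^\star\big)d\psi
\]
show that every linear MDP is $(B,0,0)$-regular, with a $B$-Lipschitz map $b$. Here the usual assumption $\E_\mu\phi\phi^\top\succeq I/C$ implies that $\mu$ is $C$-covering, but a covering distribution may have a singular covariance.

\section{Proximal Bellman Operator in Parameter Space}
We begin with an idealized algorithm that solves each proximal problem exactly. For a convex function $f$, let $D_f(w,\theta):=f(w)-f(\theta)-\ip{\nabla f(\theta)}{w-\theta}$ be its Bregman Divergence. Given distributions $\mu_k$ and $c>0$, consider
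\begin{equation}\label{eq:ideal}
\theta_{k+1}\in\arg\min_w\ \frac12\E_{\mu_k}(Q_w-\T Q_{\theta_k})^2+\frac1cD_f(w,\theta_k).
\end{equation}
With $f=\frac12\|\cdot\|^2$, this is the population form of the update that DQN Pro is designed to approximate. All proofs are in the Appendix.

\begin{theorem}\label{thm:ideal}
Let the model be linear and $(B,\delta,0)$-regular, let $\nabla f$ be $1$-Lipschitz, and let every $\mu_k$ be $C$-covering. If $CH^2(\delta^2+B^2/c)\le\frac12$, then every sequence satisfying \eqref{eq:ideal} obeys
\[
\sum_{k\ge0}\Err(\theta_k)^2\le2H\,\Err(\theta_0)^2+\frac{4CH^2}{c}D_f(w^\star,\theta_0).
\]
\end{theorem}

Thus $1/c$ need not decay, and the regression may stay far from solved in directions of small curvature. The proof also shows what a practical algorithm has to reproduce. The regression moves the weights toward $w^\star+b(\theta_k)$ instead of $w^\star$. The distance to $w^\star$ therefore picks up a cross term, which in the Euclidean case is $\ip{b(\theta_k)}{\theta_{k+1}-\theta_k}$. An exact proximal step pays for it with the negative term $-\frac12\|\theta_{k+1}-\theta_k\|^2$. Gradient steps on changing data supply no such term: they can carry the weights a long way around $w^\star+b(\theta_k)$ while barely approaching it. We show next that an explicit penalty restores the missing term.

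\section{Deep Q-Network with Proximal Updates}
The algorithm keeps online weights $w_t$ and target weights $\theta_t$, with $\theta_0=w_0$. Let $\F_t$ be the history before step $t$. At step $t$, a pair $x_t$ is chosen by any randomized rule depending on $\F_t$, and a fresh next state $s'_t\sim\mathcal P(\cdot|x_t)$ is drawn. The update is
\begin{equation}\label{eq:alg}
\begin{aligned}
g_t&=\big(Q_{w_t}(x_t)-r(x_t)-\gamma\max_aQ_{\theta_t}(s'_t,a)\big)\nabla Q_{w_t}(x_t),\\
w_{t+1}&=w_t-\alpha_t\Big(g_t+\frac{w_t-\theta_t}{c}\Big),\qquad
\theta_{t+1}=\theta_t+\zeta_t\,(w_{t+1}-\theta_t).
\end{aligned}
\end{equation}
The step sizes $\alpha_t>0$ are deterministic. Finite $c$ gives the online update of DQN Pro, and $c=\infty$ gives DQN. For a \emph{lag} $\ell\ge\sup_t\alpha_t$, put $p_t:=\alpha_t/\ell$. We consider three target rules:
\begin{itemize}
\item \emph{Periodic}: $\zeta_t=1$ if the period $m$ divides $t+1$, and $\zeta_t=0$ otherwise.
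\item \emph{Polyak}: $\zeta_t=p_t$.
\item \emph{Random}: $\zeta_t$ is a fresh Bernoulli$(p_t)$ variable.
\end{itemize}
With a constant step size, the random rule copies the online weights once every $\ell/\alpha$ steps on average. Define
\begin{equation}\label{eq:kappa}
\kappa:=\frac{c\,\ell^2}{(c+\ell)^2}\qquad(\kappa:=0\text{ if }c=\infty),
\end{equation}
and let $\sigma^2:=\sup_x\operatorname{Var}_{s'\sim\mathcal P(\cdot|x)}v^\star(s')$. We call the data stream \emph{$(C,L)$-covering} if, almost surely for every $t$, the average of the conditional laws of $x_t,\dots,x_{t+L-1}$ given $\F_t$ is $C$-covering.

\begin{theorem}\label{thm:main}
Let the data stream be $(C,L)$-covering and the model $(B,\delta,\varepsilon)$-regular. Put $\eta:=1/(5000\,CH^2)$. Suppose that the step sizes are non-increasing and that
\[
\kappa\ge5000\,B^2CH^2,\qquad\delta^2\le\eta,\qquad\alpha_0\le\min\Big\{\eta,\ \frac1{36L^2(1+c/\ell)}\Big\}.
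\]
Then, under the random rule, for every $N$,
\begin{equation}\label{eq:main}
\sum_{t<N}\alpha_t\,\E\,\Err(\theta_t)^2\le4\ell H\,\Err(\theta_0)^2+3000\,CH^2\Big[\Big(1+\frac\ell c\Big)\|w_0-w^\star\|^2+\sum_{t<N}(\alpha_t\varepsilon^2+\alpha_t^2\sigma^2)\Big].
\end{equation}
If also $\varepsilon=0$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\sigma^2<\infty$, then $\Err(\theta_t)\to0$ almost surely. Both conclusions hold under the Polyak rule if, in addition, the model is linear, $b$ is $B$-Lipschitz and $\ell\ge16Bc$.
\end{theorem}

The parameters $c$ and $\ell$ do not depend on the desired accuracy. Since $p_t/\alpha_t$ is constant, the two networks run on a single time scale. A constant step size of order $N^{-1/2}$ gives an average squared error $O(N^{-1/2}+\varepsilon^2)$. Neither the dimension nor the spectrum of the features appears in \eqref{eq:main}. The following special case is immediate.

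\begin{corollary}\label{cor:linear}
In any linear MDP, run \eqref{eq:alg} with the random rule and $c=\ell\ge20000\,B^2CH^2$. Take step sizes as in Theorem~\ref{thm:main} with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Under every $(C,L)$-covering data stream, almost surely, $\Err(\theta_t)\to0$, $\T Q_{\theta_t}\to Q^\star$ uniformly, and the loss of the greedy policy under $\nu$ tends to zero.
\end{corollary}

The relative error $\delta$ in \eqref{eq:regular} lets us go beyond linear MDPs. Backups only have to be approximated to a fixed relative accuracy, which a universal model can do for any continuous transition density.

\begin{corollary}\label{cor:universal}
Let $\mathcal S$ be a compact metric space, let $r$ be continuous, and let $\mathcal P(ds'|x)=q(x,s')\nu(ds')$ with $q$ continuous and positive. Let the data be one trajectory of any history-dependent behavior that takes each action with probability at least $\epsilon_0>0$. For each model below there is a finite $\kappa_0$, independent of $r$ and depending on the behavior only through $\epsilon_0$, such that the following holds under the random rule whenever $\kappa\ge\kappa_0$.
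\begin{enumerate}
\item[(i)] Let the model be linear, with $\{Q_w\}$ dense in $C(\mathcal X)$. If $\alpha_0$ is small enough, $\alpha_t\downarrow0$ and $\sum_t\alpha_t=\infty$, then $\sum_{t<N}\alpha_t\E\,\Err(\theta_t)^2\big/\sum_{t<N}\alpha_t\to0$.
\item[(ii)] Let $\mathcal X$ lie in the unit ball of $\mathbb R^d$, with first coordinate $\frac12$. For even $n$, let $Q_w(x)=n^{-1/2}\sum_{j=1}^n(-1)^j\tanh\ip{w^j}{x}$, initialized with independent standard Gaussian vectors $w_0^{2j-1}=w_0^{2j}$. For every $\epsilon>0$ there are a constant step size and an $N$ such that $\frac1N\sum_{t<N}\E[\Err(\theta_t)^2\mid w_0]\le\epsilon$ with probability tending to one as $n\to\infty$.
\end{enumerate}
\end{corollary}

Neither realizability nor Bellman completeness is assumed here. The behavior may be $\epsilon$-greedy with respect to the online network.

\section{Counterexamples}
We now ask whether the same guarantee can be had without the proximal term, or with any value of $c$. One small environment answers both questions.

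\subsection{Setup}\label{sec:setup}
Let $\gamma\ge0.98$, $B\ge3$ and $\beta:=3/B$. There is one action and the reward is zero, so $Q^\star=0$ and $\sigma=0$. There are three absorbing states $j=0,1,2$, labelled by $o_j=e^{2\pi ij/3}$. There is also a start state $z$ for every complex number of modulus one, which moves to $j$ with probability $(1+\re(\bar o_jz))/3$. Parameters lie in $\mathbb R\times\mathbb C\times\mathbb C=\mathbb R^5$, and the features are
\[
\phi(j)=\tfrac12\,(1,\ o_j,\ 0),\qquad\phi(z)=\tfrac12\,(1,\ z/4,\ \beta z).
\]
Let $\nu$ be uniform on the absorbing states. We check in the Appendix that this is a linear MDP and that the model is $(B,0,0)$-regular with a $B$-Lipschitz map $b$.

Let $\mu^z$ give mass $\frac14$ to each of the start states $\pm z$ and mass $\frac16$ to each absorbing state. This is the data distribution of two-step episodes started at $\pm z$, and it is $6$-covering. Given a deterministic sequence $(z_t)$ with $z_0=1$, we draw $x_t\sim\mu^{z_t}$ independently. We start from $w_0=\theta_0=(0,0,i)$, which is exactly correct on the support of $\mu^{z_0}$.

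\subsection{Results}
\begin{theorem}\label{thm:diverge}
Run \eqref{eq:alg} in this environment with $\alpha_t\le\min\{1,c/2\}$, in either of the following ways.
\begin{enumerate}
\item[(a)] Use the Polyak or random rule, a constant step size, and $\kappa\le B^2H/50$. This includes $c=\infty$ with any lag.
\item[(b)] Use the periodic rule with any period $m$, any $m$-periodic step sizes, and any $c\in(0,\infty]$.
\end{enumerate}
Then there are sequences $(z_t)$, with $\sup_t|z_{t+1}-z_t|$ arbitrarily small, for which
\[
\limsup_{t\to\infty}\frac1t\log\E\,\Err(\theta_t)>0 .
\]
In case (a), and in case (b) with $c=\infty$ and a constant step size, every sufficiently slow uniform rotation $z_t=e^{i\omega t}$, $\omega\ne0$, has this property.
\end{theorem}

The divergence is not caused by sampling noise. The proof analyzes the expected update, so it applies equally to exact gradients. By contrast, Theorem~\ref{thm:main} gives a single choice of $c$, $\ell$ and constant $\alpha$ for which $\Err(\theta_t)\to0$, almost surely and in mean square, for every sequence $(z_t)$.

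The mechanism is as follows. At each time the data leave one direction of parameter space unobserved, and the weights can be large in that direction at no cost. When the direction turns at speed $\omega$, the weights must turn with it, which requires a TD error of order $\omega$ at the start states. This error generalizes to the absorbing states, is amplified there by $H$, and returns through bootstrapping with a sign that enlarges the weights. For small $\omega$ the feedback is nearly constant in time, so delaying it has no effect. The proximal term does have an effect. It damps the turning at a rate proportional to $\kappa\omega^2$, which is the same order in $\omega$ as the growth.

\subsection{An Additional Example}
For fixed $C$, the thresholds on $\kappa$ in Theorems~\ref{thm:main} and~\ref{thm:diverge}(a) agree in $B$ and differ by a factor of order $H$. A second example shows that the order $B^2H^2$ cannot be lowered in Theorem~\ref{thm:ideal}, or in Theorem~\ref{thm:main} under the random rule.

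\begin{proposition}\label{prop:tight}
For $\gamma\ge0.98$ and $B\ge3$ there are a four-state MDP with zero reward, a $(B,0,0)$-regular linear model and a fixed $4$-covering distribution with the following properties. Iteration \eqref{eq:ideal} with $f=\frac12\|\cdot\|^2$ and $c=B^2H^2/36$ has $\Err(\theta_k)\to\infty$ from some initial point. For every small enough constant step size, the random rule with $c=\ell$ and $\kappa=B^2H^2/72$ has $\sum_t\E\,\Err(\theta_t)^2=\infty$ from some initial point.
\end{proposition}

\section{Discussion}
For a fixed lag, $\kappa$ vanishes both as $c\to0$ and as $c\to\infty$, and it reaches its maximum $\ell/4$ at $c=\ell$. When $\ell$ is much larger than a threshold $\kappa_0$, the condition $\kappa\ge\kappa_0$ holds roughly for $\kappa_0\le c\le\ell^2/\kappa_0$. A longer lag widens this window, but the window never contains DQN. The formula suggests matching the time constant $c/\alpha$ of the proximal term to the target period. The value that \citet{asadi} tuned for DQN Pro is $c/\alpha=2000$, against a period of $8000$. Their agent uses Adam and the periodic rule, so this agreement in order of magnitude is only suggestive.

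Our results are worst-case statements, and they have limits. Theorem~\ref{thm:main} assumes fresh next states. It covers trajectories, and covering replay schemes in deterministic environments, but not the reuse of stochastic transitions. Its constants are large, and its rate is slower than the rates available under an eigenvalue assumption. The network in Corollary~\ref{cor:universal} stays close to its linearization. Finally, the divergence in Theorem~\ref{thm:diverge} can be slow, and it relies on drifting start states. We do not show that $\epsilon$-greedy behavior alone produces it.

\section{Related Work}
Without a target network, convergence of Q-learning with function approximation has been proved under conditions that tie the behavior to the greedy policies \citep{melo,xu}. Suitable exploration policies give bounded iterates \citep{meyn}. Target networks combined with ridge-type regularization give convergence more generally, but move the fixed point \citep{zhang,yang}. \citet{piche} study a penalty in value space.

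The closest results concern target networks without such regularization. \citet{che} prove convergence for over-parameterized linear models on a fixed dataset, with a period governed by the smallest eigenvalue of the Gram matrix. \citet{fellows}, \citet{asadi23} and \citet{lee26} give stability conditions for a fixed sampling distribution. \citet{agarwal} and \citet{chen} obtain finite-sample bounds along a mixing trajectory under a minimum-eigenvalue condition. \citet{chen} allow the behavior to change between periods. They also show that a target network can fail when the features cannot represent backups, whereas in Theorem~\ref{thm:diverge} every backup is represented exactly. \citet{zanette} handle exploration, which we do not. They use second-order updates, and replay old policies to keep the data stationary during each regression.

The online update in \eqref{eq:alg} is due to \citet{asadi}. Similar couplings appear in elastic averaging \citep{easgd} and, for on-policy evaluation, in the double TD method of \citet{leehe}. Replacing a period by a coin flip is borrowed from loopless variance reduction \citep{kovalev}. In adaptive control, parameter drift is treated by leakage toward zero \citep{ioannou} or toward a filtered estimate \citep{yucelen}. Our upper bounds combine worst-case analyses of online regression and TD learning \citep{schapire,kulis} with a small-gain argument \citep{zames}, and Corollary~\ref{cor:universal}(ii) uses the linearization of wide networks \citep{jacot}. Producing instability by rotating a linear system goes back to \citet{markus}.

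\section{Conclusion and Future Work}
We showed that a proximal term in parameter space provides a form of stability that no target period or Polyak rate provides alone. With it, semi-gradient Q-learning in linear MDPs converges under arbitrary changes of behavior, as long as coverage is maintained. It remains open to choose $c$ and $\ell$ without knowing $B$ and $C$, to find the exact dependence on $H$ under the Polyak rule, and to treat networks that learn their features.

\newpage
\section{Appendix}
\subsection{Pseudo-code}
The listing below is \eqref{eq:alg} with the random rule. Its online update is that of DQN Pro, and a coin flip replaces the synchronization counter.

\begin{algorithm}[H]
\caption{DQN Pro with Random Synchronization}
\begin{algorithmic}[1]
\State Choose $w$, $c$, $\ell$ and $(\alpha_t)$, and set $\theta\leftarrow w$
\For{$t=0,1,2,\dots$}
\State receive a transition $\langle s,a,r,s'\rangle$ from the data stream
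\State $g\leftarrow\big(Q_w(s,a)-r-\gamma\max_{a'}Q_\theta(s',a')\big)\nabla Q_w(s,a)$
\State $w\leftarrow(1-\alpha_t/c)\,w+(\alpha_t/c)\,\theta-\alpha_tg$
\State with probability $\alpha_t/\ell$, set $\theta\leftarrow w$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ideal}}]
Let $J(w)=\frac12\E_{\mu_k}(Q_w-\T Q_{\theta_k})^2$, $b=b(\theta_k)$ and $\Delta_k=D_f(w^\star,\theta_k)$. By optimality,
\[
y:=\nabla f(\theta_{k+1})-\nabla f(\theta_k)=-c\nabla J(\theta_{k+1}).
\]
Convexity of $J$ and the three-point identity for $D_f$ give
\[
c\big[J(\theta_{k+1})-J(w^\star+b)\big]\le\ip{y}{w^\star+b-\theta_{k+1}}=\Delta_k-\Delta_{k+1}-D_f(\theta_{k+1},\theta_k)+\ip yb .
\]
Since $f$ is convex with $1$-Lipschitz gradient, $D_f(\theta_{k+1},\theta_k)\ge\frac12\|y\|^2$. The last two terms therefore sum to at most $\frac12\|b\|^2$. By regularity,
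\[
2J(\theta_{k+1})\le(\delta^2+B^2/c)\,\Err(\theta_k)^2+2(\Delta_k-\Delta_{k+1})/c .
\]
Coverage and \eqref{eq:contract} now yield
\[
\Err(\theta_{k+1})^2\le\Big(1-\frac1{2H}\Big)\Err(\theta_k)^2+\frac{2CH}{c}(\Delta_k-\Delta_{k+1}).
\]
Sum over $k$ and use $\Delta_k\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Step 0: fix notation and bound the increments.} At each finite time the iterates are bounded by a deterministic constant, so all expectations below are finite. From \eqref{eq:kappa}, $c\ge\kappa\ge1$ and $\ell\ge4\kappa\ge2H$. Put
\begin{gather*}
\Err_t=\Err(\theta_t),\qquad b_t=b(\theta_t),\qquad d_t=w_t-\theta_t,\qquad h_t=w_{t+1}-w_t,\\
R_t=Q_{w_t}-\T Q_{\theta_t},\qquad\rho_t=R_t(x_t),\qquad D_t=\rho_t^2+\|d_t\|^2/c .
\end{gather*}
With all sums over $t<N$, define
\[
S_\Err=\sum\alpha_t\E\Err_t^2,\quad S_D=\sum\alpha_t\E D_t,\quad S_h=\sum\E\|h_t\|^2,\quad\Xi=\sum(\alpha_t\varepsilon^2+\alpha_t^2\sigma^2).
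\]
We have $g_t=(\rho_t-\xi_t)\nabla Q_{w_t}(x_t)$, where $\xi_t$ is the sampled target minus $[\T Q_{\theta_t}](x_t)$. Given $\F_t$ and $x_t$, the variable $\xi_t$ has mean zero. Splitting $\max_aQ_{\theta_t}$ into $v^\star$ and a remainder shows that its variance is at most $2\sigma^2+2\Err_t^2$. Hence $\E\|h_t\|^2\le2\alpha_t^2\,\E[D_t+2\sigma^2+2\Err_t^2]$, and
\begin{equation}\label{eq:Sh}
S_h\le2\alpha_0S_D+4\eta S_\Err+4\sum\alpha_t^2\sigma^2 .
\end{equation}

\emph{Step 1: bound the regression error on the observed pairs.} This step does not use coverage. Let $A_t=\ell/(c-\alpha_t)$, which is non-increasing and lies in $[\ell/c,2\ell/c]$. Define the potential
\[
\Psi_t=\frac12\|w_t-w^\star\|^2+\frac{A_t}2\|\theta_t-w^\star\|^2-\ip{b_t}{d_t}.
\]
Fix $t$ and drop it from the subscripts. Write $u=w-w^\star$, $u'=\theta-w^\star$, $\lambda=\alpha/c$ and $k=pA$. Then $k=(1+k)\lambda$ and $\lambda\le k\le1$.

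Under the random rule, $d_{t+1}=0$ when $\zeta_t=1$, and $b_{t+1}=b$ when $\zeta_t=0$. Averaging over $\zeta_t$ gives
\begin{equation}\label{eq:coin}
\E_\zeta\Psi_{t+1}\le\frac{1+k}2\|u+h\|^2+\frac{A-k}2\|u'\|^2-(1-p)\ip b{d+h}+\frac k{16}\|d+h\|^2,
\end{equation}
even without the last term. Under the Polyak rule, $d_{t+1}=(1-p)(d+h)$ and $\|b_{t+1}-b\|\le pB\|d+h\|$, where $pB\le k/16$. By convexity of the squared norm, \eqref{eq:coin} holds in this case too.

Subtract $\Psi_t$, and substitute
\[
(1+k)\ip{u-b}h=-(1+k)\alpha\ip{u-b}g-k\ip{u-b}d,\qquad2\ip ud=\|u\|^2-\|u'\|^2+\|d\|^2 .
\]
The terms $\|u\|^2$ and $\|u'\|^2$ cancel, leaving
\begin{equation}\label{eq:cancel}
\begin{aligned}
\E_\zeta\Psi_{t+1}-\Psi_t\le{}&-(1+k)\alpha\ip{u-b}g-\frac k2\|d\|^2+(k+p)\ip b{d+h}\\
&+\frac{1+k}2\|h\|^2+\frac k{16}\|d+h\|^2 .
\end{aligned}
\end{equation}
The number $\kappa$ enters through $(k+p)^2/k\le(1+k)(\lambda+p)^2/\lambda\le2\alpha/\kappa$. By Young's inequality,
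\[
(k+p)\ip b{d+h}\le\frac k8\|d+h\|^2+\frac{4\alpha}\kappa\|b\|^2 .
\]
By \eqref{eq:regular}, $\ip{\nabla Q_w(x)}{u-b}=\rho-e$ with $|e|\le\delta\Err_t+\varepsilon$. Therefore
\[
\E\big[\ip{u-b}g\mid\F_t,x_t\big]=\rho(\rho-e)\ge\tfrac12\rho^2-\delta^2\Err_t^2-\varepsilon^2 .
\]
Insert both bounds in \eqref{eq:cancel}. Using $\|d+h\|^2\le2\|d\|^2+2\|h\|^2$ and $\delta^2,B^2/\kappa\le\eta$, we get
\[
\E\Psi_{t+1}-\E\Psi_t\le-\frac{\alpha_t}8\E D_t+6\eta\alpha_t\E\Err_t^2+2\alpha_t\varepsilon^2+2\E\|h_t\|^2 .
\]
Sum over $t<N$, apply \eqref{eq:Sh}, and use $\alpha_0\le1/64$:
\begin{equation}\label{eq:SD}
S_D\le16(\Psi_0-\E\Psi_N)+224\,\eta S_\Err+128\,\Xi .
\end{equation}
It remains to bound the boundary terms. By Cauchy--Schwarz, $\|d\|^2\le(1+c/\ell)(\|u\|^2+A\|u'\|^2)$, so $\Psi\ge-\frac12(1+c/\ell)\|b\|^2$. Since $1+c/\ell\le\ell/\kappa$ and $d_0=0$,
\begin{equation}\label{eq:boundary}
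\Psi_0\le(1+\ell/c)\|w_0-w^\star\|^2,\qquad-\Psi_N\le\tfrac12\eta\,\ell\,\Err_N^2 .
\end{equation}

\emph{Step 2: transfer the error to the next-state distributions.} Let $J_t=\|R_{t+1}-R_t\|_\infty$. Then $J_t\le\|h_t\|+\zeta_t\|d_t+h_t\|$. Since $\E\zeta_t^2\le p_t$,
\[
\E J_t^2\le6\,\E\|h_t\|^2+4(c/\ell)\,\alpha_t\E D_t .
\]
Given $t$, put $s=\max\{t-L,0\}$ and $Z_t=L\sum_{i=s}^{t-1}J_i^2$, so that $\|R_i-R_s\|_\infty^2\le Z_t$ for $s\le i\le t$. If $t\ge L$, we apply coverage at time $s$ to the $\F_s$-measurable function $R_s$:
\[
\E\|R_t\|_*^2\le\frac{2C}L\sum_{i=s}^{t-1}\E R_s(x_i)^2+2\E Z_t\le\frac{4C}L\sum_{i=s}^{t-1}\E\rho_i^2+6C\,\E Z_t .
\]
If $t<L$, then $\|R_t\|_*^2\le8\Err_0^2+2Z_t$, because $\|R_0\|_*\le2\Err_0$. Each index $i$ belongs to at most $L$ windows, and $\alpha_t\le\alpha_i$ in each of them. Thus
\[
\sum\alpha_t\E\|R_t\|_*^2\le8L\alpha_0\Err_0^2+4CS_D+6CL^2\alpha_0\big(6S_h+4(c/\ell)S_D\big)\le\Err_0^2+5CS_D+CS_h .
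\]
Let $G_t=\|R_t\|_*+\|h_t\|$, which bounds $\|Q_{w_{t+1}}-\T Q_{\theta_t}\|_*$. By \eqref{eq:Sh},
\begin{equation}\label{eq:G}
\sum\alpha_t\E G_t^2\le2\Err_0^2+C(10S_D+3S_h)\le2\Err_0^2+C(11S_D+12\eta S_\Err+12\,\Xi).
\end{equation}

\emph{Step 3: bound the error of the target network.} We have $\E_\zeta\Err_{t+1}^2\le(1-p_t)\Err_t^2+p_t\Err(w_{t+1})^2$. This is an equality under the random rule. Under the Polyak rule it holds because $\Err^2$ is convex for a linear model. By \eqref{eq:contract},
\begin{equation}\label{eq:target}
\E[\Err_{t+1}^2\mid\F_t]\le(1-p_t/H)\,\Err_t^2+p_tH\,\E[G_t^2\mid\F_t].
\end{equation}
Multiply by $\ell H$, take expectations and sum. With \eqref{eq:G} and \eqref{eq:SD}, this gives
\[
S_\Err+\ell H\,\E\Err_N^2\le(\ell H+2H^2)\Err_0^2+CH^2\big[176(\Psi_0-\E\Psi_N)+2476\,\eta S_\Err+1420\,\Xi\big].
\]
Now use $CH^2\eta=1/5000$, \eqref{eq:boundary} and $\ell\ge2H$:
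\begin{equation}\label{eq:closed}
\tfrac12S_\Err+\tfrac12\ell H\,\E\Err_N^2\le2\ell H\,\Err_0^2+CH^2\big[176(1+\ell/c)\|w_0-w^\star\|^2+1420\,\Xi\big].
\end{equation}
This implies \eqref{eq:main}.

\emph{Step 4: prove almost sure convergence.} Under the additional hypotheses, $\Xi$ is bounded in $N$. By \eqref{eq:closed}, so are $S_\Err$ and $\E\Err_N^2$. Then \eqref{eq:SD}, \eqref{eq:boundary} and \eqref{eq:G} give $\sum_{t\ge0}p_t\E G_t^2<\infty$. A nonnegative adapted sequence converges almost surely if its conditional expected increments are bounded above by nonnegative, almost surely summable terms \citep{robbins}. By \eqref{eq:target}, this applies to $\Err_t^2$. The limit is zero, since $\sum_t\alpha_t\Err_t^2<\infty$ almost surely and $\sum_t\alpha_t=\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:universal}}]
\emph{Step 0: verify coverage.} For bounded $g$, we have $\|g\|_*^2\le q_{\max}\E_\nu\max_ag^2$ and $\E[g(x_{t+1})^2\mid\F_t]\ge\epsilon_0q_{\min}\E_\nu\max_ag^2$. The stream is therefore $(C,2)$-covering with $C=2q_{\max}/(\epsilon_0q_{\min})$. Fix $\delta=\sqrt\eta$.

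\emph{Step 1: treat linear models.} Since $q$ is uniformly continuous, there are points $y_1,\dots,y_K\in\mathcal X$ and a continuous partition of unity $\chi_1,\dots,\chi_K$ such that $\|q(x,\cdot)-q(y_i,\cdot)\|_\infty\le\delta/2$ whenever $\chi_i(x)>0$. The function $U_\theta=\T Q_\theta-Q^\star$ satisfies $\|U_\theta\|_\infty\le\Err(\theta)$, and $|U_\theta(x)-U_\theta(y_i)|\le\frac\delta2\Err(\theta)$ whenever $\chi_i(x)>0$. Choose $u_i$ with $\|\ip\phi{u_i}-\chi_i\|_\infty\le\delta/(2K)$, and set
\[
b(\theta)=\sum_iU_\theta(y_i)\,u_i,\qquad B=1+\sum_i\|u_i\| .
\]
Then $\|b(\theta)\|\le B\Err(\theta)$ and $\|\ip\phi{b(\theta)}-U_\theta\|_\infty\le\delta\Err(\theta)$. The function $Q^\star=\T Q^\star$ is continuous, so for each $\varepsilon>0$ some $w^\star$ has $\|Q_{w^\star}-Q^\star\|_\infty\le\varepsilon$. The model is thus $(B,\delta,\varepsilon)$-regular for every $\varepsilon>0$, with $B$ independent of $\varepsilon$ and $r$. Take $\kappa_0=B^2/\eta$. Divide \eqref{eq:main} by $\sum_{t<N}\alpha_t$, let $N\to\infty$, and then let $\varepsilon\to0$. This proves (i).

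\emph{Step 2: treat networks.} Here $Q_{w_0}=0$, $\|\nabla Q_w\|\le1$ and $\|\nabla^2Q_w\|\le n^{-1/2}$. Put $\phi=\nabla Q_{w_0}$. Given $\bar w\in\mathbb R^d$ and $\tau>0$, let $I=\{j:\|w_0^j-\bar w\|\le\tau\}$. The fraction $|I|/n$ converges in probability to a positive constant. Set $u^j=(-1)^j\,2\sqrt n\,e_1/|I|$ for $j\in I$, and $u^j=0$ otherwise. Then $\|u\|^2=4n/|I|$, and $\ip{\phi(x)}u$ is within $\tau$ of $\tanh'\ip{\bar w}x$ for all $x$.

Ridge functions with biases, built from a continuous non-polynomial activation, span a dense subspace of $C(\mathcal X)$ \citep{leshno}. This applies to $\tanh'$, with the constant coordinate supplying the biases. Consequently, for each continuous function and each tolerance there is a radius independent of $n$ such that, with probability tending to one, some $u$ within that radius makes $\ip\phi u$ approximate the function to that tolerance.

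Apply this to the functions $\chi_i$ to obtain $b$, with deterministic $B$ and $\kappa_0$ as in Step 1. Apply it to $Q^\star$, with tolerance $\varepsilon/2$, to obtain $w^\star-w_0$. Choose $\varepsilon$, then $\alpha$, then $N$, so that the right side of \eqref{eq:main} is at most $\epsilon\alpha N$. During the first $N$ steps, $\|w_t-w_0\|$, $\|\theta_t-w_0\|$ and $\|b(\theta_t)\|$ are bounded independently of $n$, by induction from \eqref{eq:alg} and $|Q_w|\le\|w-w_0\|$. By Taylor's theorem,
\[
Q_{w_t}+\ip{\nabla Q_{w_t}}{w^\star+b(\theta_t)-w_t}=\ip\phi{w^\star-w_0+b(\theta_t)}+O(n^{-1/2})
\]
uniformly on $\mathcal X$. For large $n$, \eqref{eq:regular} therefore holds for all $t<N$. This is all that the proof of \eqref{eq:main} uses, so (ii) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:diverge}}]
\emph{Step 0: check the environment.} We use $\sum_jo_j=0$ and $\frac13\sum_j\re(\bar o_jy)\,o_j=y/2$ for $y\in\mathbb C$. Write $w=(w^{(0)},w^{(1)},w^{(2)})$. The function $M=2\phi^{(1)}+\phi^{(2)}/(2\beta)$ equals $o_j$ at state $j$ and $z/2$ at state $z$. Hence $\mathcal P(j|x)=\frac23\big(\phi^{(0)}(x)+\re(\bar o_jM(x))\big)$ is linear in $\phi(x)$, and the expected label of the next state is $M(x)$. It follows that $\T Q_\theta=Q_{b(\theta)}$ for the linear map
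\[
b(\theta)=\gamma\big(\theta^{(0)},\ \theta^{(1)},\ \theta^{(1)}/(4\beta)\big).
\]
Moreover,
\begin{equation}\label{eq:errlower}
\Err(\theta)^2\ge\E_\nu Q_\theta^2=\tfrac14|\theta^{(0)}|^2+\tfrac18|\theta^{(1)}|^2 .
\end{equation}
So $\|b(\theta)\|^2\le8\big(1+\frac1{16\beta^2}\big)\Err(\theta)^2\le B^2\Err(\theta)^2\le B^2\|\theta\|^2$. This proves regularity with $w^\star=0$, and the Lipschitz bound. Finally, $\|g\|_*^2=\max_jg(j)^2\le6\,\E_{\mu^z}g^2$.

\emph{Step 1: write the mean dynamics in a rotating frame.} The update is linear in $(w_t,\theta_t)$, with coefficients independent of the past. The means therefore follow the expected update, and from now on $w_t,\theta_t$ denote these means. Put $\lambda_t=\alpha_t/c\le\frac12$ and $p_t=\E\zeta_t$, and let $m=1$ in case (a). By the symmetry of $\mu^z$, the coordinates $w^{(0)},\theta^{(0)}$ decouple and stay zero. The others satisfy
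\begin{align*}
w^{(1)}_{t+1}&=w^{(1)}_t-\lambda_t\big(w^{(1)}_t-\theta^{(1)}_t\big)+\tfrac{\alpha_t}{16}\big(\gamma\theta^{(1)}_t-w^{(1)}_t+\tfrac12\rho_tz_t\big),\\
w^{(2)}_{t+1}&=w^{(2)}_t-\lambda_t\big(w^{(2)}_t-\theta^{(2)}_t\big)+\tfrac{\alpha_t\beta}8\rho_tz_t,
\end{align*}
where $\rho_t=\re\big(\bar z_t(\frac\gamma2\theta^{(1)}_t-\frac14w^{(1)}_t-\beta w^{(2)}_t)\big)$ is twice the expected TD error at $z_t$.

Let $k_t\in(0,1]$ be the $m$-periodic solution of $k_t=p_t+(1-p_t)(1-\lambda_{t+1})k_{t+1}$. In case (a) it is $p/\bar p$, where $\bar p=p+\lambda-p\lambda$. In case (b) it is $\prod_{t<s<m}(1-\lambda_s)$ for $0\le t<m$. Put $k'_t=(1-\lambda_t)k_t$ and $K_t=k_t\alpha_t\beta/8>0$. We take $z_{t+1}=e^{i\omega\vartheta_t}z_t$, for a real $m$-periodic sequence $(\vartheta_t)$ chosen in Step 4. Define
\[
W_t=\bar z_tw^{(1)}_t,\quad\Theta_t=\bar z_t\theta^{(1)}_t,\quad D_t=\bar z_t\big(w^{(2)}_t-\theta^{(2)}_t\big),\quad Y_t=\bar z_t\theta^{(2)}_t+k'_tD_t .
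\]
One step maps $(W,\Theta,D,Y)$ to $e^{-i\omega\vartheta_t}(W^+,\Theta^+,D^+,Y^+)$, where
\begin{equation}\label{eq:frozen}
\begin{aligned}
W^+&=W-\lambda_t(W-\Theta)+\tfrac{\alpha_t}{16}\big(\gamma\Theta-W+\tfrac12\rho\big),&\quad\Theta^+&=\Theta+p_t(W^+-\Theta),\\
D^+&=(1-p_t)\big((1-\lambda_t)D+\tfrac{\alpha_t\beta}8\rho\big),&Y^+&=Y+K_t\rho,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:rho}
\rho=\re\big(\tfrac\gamma2\Theta-\tfrac14W-\beta Y-\beta(1-k'_t)D\big).
\end{equation}
Write $Y=U+iV$ and $\xi=(W,\Theta,D,U)\in\mathbb R^7$. When $\omega=0$, the coordinate $V$ is constant and $\xi$ evolves on its own. We call this evolution of $\xi$ the frozen system.

\emph{Step 2: show that the frozen system has no nonzero $m$-periodic solution.} First suppose that $(w,\theta)$ is constant. The target update gives $w=\theta$, so $W=\Theta$ and $D=0$. The update of $w^{(2)}$ gives $\rho=0$. The update of $w^{(1)}$ then gives $(1-\gamma)W=0$, and \eqref{eq:rho} gives $U=0$. This settles case (a), where $m=1$.

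In case (b), a periodic $\xi$ together with a constant $V$ gives a periodic $(w,\theta)$. Then $\theta$ is constant and equals $w$ at the start of each period, and $\im w^{(2)}$ is constant. The vector $(w^{(1)},\re w^{(2)})$ performs gradient descent, with step sizes $\alpha_t$, on the fixed quadratic
\[
\tfrac1{32}|w^{(1)}-\gamma\theta^{(1)}|^2+\tfrac1{16}\rho^2+\tfrac1{2c}\|w-\theta\|^2 .
\]
Its Hessian in these three real variables is positive definite, with eigenvalues below $\frac15+\frac1c$. Each step is thus a strict contraction toward the same minimizer. A periodic solution must be constant, and so $\xi=0$.

\emph{Step 3: expand the critical eigenvalue.} Let $\mathcal M(\omega)$ be the real $8\times8$ matrix that advances $(\xi,V)$ from time $0$ to time $m$. It is analytic in $\omega$. By Step 2, the number $1$ is an algebraically simple eigenvalue of the block-diagonal matrix $\mathcal M(0)$, with eigenvector $(\xi,V)=(0,1)$. A simple eigenvalue, its eigenvector and its spectral projection vary analytically \citep{kato}. For small real $\omega$ we thus have a real simple eigenvalue $\Lambda(\omega)$ near $1$, with an eigenvector normalized by $V_0=1$.

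Consider the solution started at this eigenvector. For $0\le t\le m$ we have $\xi_t=\omega\dot\xi_t+O(\omega^2)$, where dots denote first-order coefficients. The relation $Y_{t+1}=e^{-i\omega\vartheta_t}(Y_t+K_t\rho_t)$ gives $V_t=1+O(\omega^2)$ and
\begin{equation}\label{eq:forced}
\dot U_{t+1}=\dot U_t+K_t\dot\rho_t+\vartheta_t .
\end{equation}
The other components of $\dot\xi$ obey \eqref{eq:frozen} and \eqref{eq:rho}. From $\xi_m=\Lambda\xi_0$ we get $\dot\xi_m=\dot\xi_0$. So $\dot\xi$ is an $m$-periodic solution of the frozen system with the forcing in \eqref{eq:forced}. By Step 2 it is the only one.

Since $\rho_t$ is real, $|Y_{t+1}|^2-|Y_t|^2=2K_t\rho_tU_t+K_t^2\rho_t^2$. Summing over one period,
\begin{equation}\label{eq:growth}
(\Lambda^2-1)|Y_0|^2=\omega^2\sum_{t<m}\big(2K_t\dot\rho_t\dot U_t+K_t^2\dot\rho_t^2\big)+O(|\omega|^3).
\end{equation}

\emph{Step 4: choose the drift.} We prescribe a nonzero $m$-periodic pattern $\dot\rho_t\in\{0,1\}$, and take a real periodic solution $(\dot W,\dot\Theta,\dot D)$ of \eqref{eq:frozen} with this input. We then define $\dot U_t$ by \eqref{eq:rho}, that is,
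\begin{equation}\label{eq:U}
\beta\dot U_t=\big(\tfrac\gamma2-\tfrac14\big)\dot\Theta_t-\tfrac14(\dot W_t-\dot\Theta_t)-\dot\rho_t-\beta(1-k'_t)\dot D_t,
\end{equation}
and define $\vartheta_t$ by \eqref{eq:forced}. By uniqueness, these are the coefficients of Step 3 for this drift. We will arrange that $\dot\Theta_0\ne0$ and that $\dot U_t>0$ whenever $\dot\rho_t=1$. Then \eqref{eq:growth} gives $\Lambda>1$ for all small $\omega\ne0$. Recall that $H\ge50$ and $\beta\le1$.

In case (a), take $\dot\rho\equiv1$, $\dot W=\dot\Theta=H/2$ and $\dot D=(1-p)\alpha\beta/(8\bar p)$. Here $1-k'=\lambda/\bar p$, $\bar p\ge(p+\lambda)/2$ and $\kappa=\alpha\lambda/(p+\lambda)^2$. Therefore
\[
\beta\dot U\ge\frac{H-10}8-\frac{\beta^2\kappa}2\ge\frac{H-10}8-\frac{9H}{100}>0 .
\]
In case (b) with $c=\infty$ we have $k'_t=1$. The choice $\dot\rho\equiv1$, $\dot W=\dot\Theta=H/2$, $\dot D_0=0$ gives $\beta\dot U_t=(H-10)/8>0$. In both situations $\vartheta_t=-K_t$, which is a nonzero constant when the step size is constant.

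In case (b) with $c<\infty$, let $\dot\rho_t=1$ exactly on a final block $I$ of $\{0,\dots,m-1\}$. If $\sum_{t<m}\alpha_t\le16$, let $I$ be the whole period. Otherwise choose $I$ with $15\le\sum_{t\in I}\alpha_t\le16$. Take $\dot\Theta$ constant, $\dot W_0=\dot\Theta$ and $\dot D_0=0$. With $\iota=\frac1{16}+\frac1c$, the difference $\Delta_t=\dot W_t-\dot\Theta$ satisfies
\[
\Delta_{t+1}=(1-\iota\alpha_t)\Delta_t+\frac{\alpha_t}{16}\Big(\frac{\dot\rho_t}2-\frac{\dot\Theta}H\Big),\qquad\Delta_0=0,\qquad0<\iota\alpha_t<1 .
\]
The solution is periodic if $\Delta_m=0$, which holds for
\[
\dot\Theta=\frac H2\cdot\frac{1-\prod_{t\in I}(1-\iota\alpha_t)}{1-\prod_{t<m}(1-\iota\alpha_t)}\ge\frac H2\big(1-e^{-15/16}\big)\ge15 .
\]
Since $\sum_{t\in I}\alpha_t\le16$, we have $\Delta_t\le\frac12$ and $0\le\dot D_t\le2\beta$. Thus \eqref{eq:U} gives $\beta\dot U_t\ge0.24\cdot15-\frac18-1-2>0$.

\emph{Step 5: conclude.} Our initial condition is $(\xi,V)=(0,1)$, the eigenvector at $\omega=0$. For small $\omega\ne0$, its spectral projection onto the eigenvector of $\Lambda$ is nonzero. That eigenvector has $\re\Theta_0=\omega\dot\Theta_0+O(\omega^2)\ne0$. Hence, along the actual solution, the rational function $\sum_j\re(\Theta_{jm})\,y^j$ has a pole at $y=1/\Lambda$. It follows that $\limsup_j|\Theta_{jm}|^{1/j}\ge\Lambda>1$. By Jensen's inequality and \eqref{eq:errlower}, the expected error of the random iterate at time $t$ is at least $|\Theta_t|/\sqrt8$. Finally, $|z_{t+1}-z_t|\le|\omega|\max_s|\vartheta_s|$, which can be made arbitrarily small.
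\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:tight}}]
The states are $(i,s)\in\{1,2\}\times\{\pm1\}$, there is one action, and $(i,s)$ moves to $(1,-s)$. Let $\nu$ be uniform on $(1,\pm1)$. The uniform distribution $\mu$ on all four states is $4$-covering. The functions $u(i,s)=s$ and $v(i,s)=(-1)^{i-1}s$ are orthonormal in $L^2(\mu)$, and $\mathcal Pu=\mathcal Pv=-u$. With $\tau=3/H$, define
\[
Q_w=\frac2B\big(w^{(1)}(u+\tau v)+w^{(2)}\tau v\big).
\]
The features have norm at most one. Also $\T Q_\theta=Q_{b(\theta)}$ for $b(\theta)=-\frac{\gamma B}2Q_\theta(1,1)\,(1,-1)$, so the model is $(B,0,0)$-regular with $w^\star=0$.

In the basis $(u,v)$, iteration \eqref{eq:ideal} multiplies $Q_\theta$ by $M=(I+cK)^{-1}(I+\gamma cK\mathcal P)$, where $K$ is the kernel operator of the features on $L^2(\mu)$. For $c=B^2H^2/36$,
\[
cK=\begin{pmatrix}\tau^{-2}&\tau^{-1}\\\tau^{-1}&2\end{pmatrix},\qquad
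I+\gamma\mathcal P=\begin{pmatrix}1/H&-\gamma\\0&1\end{pmatrix}.
\]
Therefore
\[
\det(I+cK)\det(I+M)=\det\big(2I+cK(I+\gamma\mathcal P)\big)=8+\frac3{H\tau^2}-\frac{2\gamma}\tau=\frac{26-H}3<0 .
\]
So $M$ has a simple real eigenvalue below $-1$. Its eigenvector $e$ has $\|e\|_*\ne0$. Otherwise $\mathcal Pe=0$, and $e$ would be an eigenvector of the positive definite matrix $(I+cK)^{-1}$ with the same eigenvalue. This proves the first claim.

For the random rule, let $\Sigma=\E_\mu\phi\phi^\top$. Given the current target $\theta$, the target after the next synchronization has mean
\[
\theta+\sum_{j\ge0}(1-p)^j\big((1-\alpha/c)I-\alpha\Sigma\big)^j\alpha\Sigma\,\big(b(\theta)-\theta\big).
\]
As $\alpha\to0$, this linear map tends to $\theta\mapsto\theta+\big(\Sigma+(\frac1c+\frac1\ell)I\big)^{-1}\Sigma\,(b(\theta)-\theta)$. For $c=\ell=B^2H^2/18$, which gives $\kappa=B^2H^2/72$, the limit is the iteration just analyzed. Its unstable eigenvalue persists for small $\alpha$, with an eigenvector of nonzero error. Starting there, the mean squared error of the $k$-th target tends to infinity by Jensen's inequality. Each target is held for at least one step, so $\sum_t\E\,\Err(\theta_t)^2=\infty$.
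\end{proof}

\end{document}
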